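# Exact branching splitting method under memory constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the branching splitting method, a sample path is copied at successive thresholds and the copies evolve independently. The usual implementation stores up to one state per threshold. We show that, for any Markov dynamics and any splitting rule with an almost surely finite genealogy, this genealogy can be sampled with exactly its law while storing a number of states equal to its Horton-Strahler number. This is at most $\log_2(T+1)$ for $T$ trials. The sampler uses the dynamics as a black box and never replays random numbers. If the usual implementation has mean cost $C$, the sampler costs at most $(2C/\delta)^2$ with probability at least $1-\delta$. When the transition laws have no atoms, its memory is stochastically minimal among the black-box samplers that are exact for all dynamics, whatever their cost. A second exact sampler costs $O((C/\delta)^{1+\varepsilon})$ and stores $O_\varepsilon(\log(2C/\delta))$ states, with the same probability. An example shows that such savings are not available for all interacting algorithms.

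*Key words:* splitting method, exact simulation, memory, branching processes, Horton-Strahler number, pruning

*MSC:* 65C05, 60J80, 68Q25

## 1 Introduction

### 1.1 General settings

Splitting estimates the probability of a rare event $A$ by means of nested events $A=B_{M+1}\subset B_M\subset\dots\subset B_1$. In its branching form, $N$ trials are started, and each trial that enters $B_i$ is continued by $R_i$ independent retrials. If $N_A$ trials end in $A$, the estimator is

$$\widehat P=\frac{N_A}{N R_1\cdots R_M}.$$

Lagnoux [14] optimized this algorithm for a given mean cost. Lagnoux-Renaudie [15] studied its Chernoff bounds, including the case where the $R_i$ are randomized because their optimal values are not integers. Both works rely on the independence of the particles, which is lost in interacting algorithms [1, 7].

Splitting also consumes memory. Outside one-dimensional models, a retrial must start from the very state in which its parent crossed the threshold, so this state has to be saved. Interacting algorithms store a whole population, and the depth-first implementation of branching stores up to one state per threshold [9]. This becomes a constraint when states are large and thresholds are numerous. We ask how many states are needed to produce *the same random outcome*, so that every confidence interval for $\widehat P$ remains valid.

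There is a natural benchmark. A program that knew the tree of trials in advance could treat the most demanding child of each vertex last. The number of states it would need is the Horton-Strahler number of the tree (Ershov [8], Sethi and Ullman [18]). This number is at most logarithmic in the size of the tree. It is asymptotic to $\frac12\log_2 n$ for critical Galton-Watson trees of finite variance conditioned to have size $n$ [3].

The closest earlier work is that of Brázdil, Esparza, Kiefer and Luttenberger [4]. They compare this clairvoyant schedule with the schedules that discover the tree while executing each task once. For critical processes with finitely many types, the memory of the first has an exponential tail, whereas that of each of the others has infinite mean.

We show that, for splitting, this gap disappears when the program may discard some of its work and draw it again. The method rests on Horton pruning, which deletes the leaves of a tree and contracts its unbranched chains. It is classical that such operations preserve the branching property (Neveu [16], Burd, Waymire and Winn [5]; see the survey [13]). Our contribution is to simulate the pruned process from the unpruned one with a single additional state and at most twice the mean work.

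If the random numbers of the simulator can be replayed, states can instead be recomputed. This is the principle of checkpointing [11], of the particle method of Jun and Bouchard-Côté [12], and of the simulation of deterministic pushdown machines in small space [6]. We do not assume this ability, and our lower bounds exclude it. The particle cascade [17] meets a memory limit without replay and remains unbiased, but it does so by changing the law of the estimator. Golowich et al. [10] bound from below the number of particles of filters that do not look ahead. Azarmehr et al. [2] study algorithms that may return to any past state of a Markov chain.

### 1.2 The results

Precise definitions are given in Section 2. The trials form a forest $\mathcal F$, labelled by states. We write $T$ for its size, $C=\mathbb E(T)$ for the cost of the usual implementation, and $S$ for its Horton-Strahler number. The transition kernel $Q$ is arbitrary, and the splitting numbers may be random and depend on the state. A program has access to $Q$ only by advancing stored states. Its *memory* is the largest number of states it stores at one time.

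**Theorem 1** *There is a program which, for every $Q$ such that $T<\infty$ almost surely, has the following properties.*

*(i) Its output has exactly the law of $\mathcal F$.*

*(ii) Its memory equals the Horton-Strahler number of its output.*

*(iii) For each $r\ge1$, its mean cost before it first stores $r+1$ states is at most $(2^r-1)C$.*

*In particular, if $C<\infty$ and $0<\delta<1$, then with probability at least $1-\delta$ its memory is at most $\log_2(1+2C/\delta)$ and its cost is at most $(2C/\delta)^2$.*

No mixing condition is needed, and nothing is assumed about the quality of the thresholds. Since the law is unchanged, so are the variance and the deviation probabilities of $\widehat P$.

The memory cannot be improved, even if one only asks for a single additive statistic with continuous summands. For a measurable $f$, put $Z_f=\sum_{v\in\mathcal F}f(X_v)$, where $X_v$ is the label of $v$.

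**Theorem 2** *Consider a program which, for every kernel with $C<\infty$, stops almost surely and returns a number distributed as $Z_f$. Let $Q$ be a kernel with $C<\infty$ such that, for every $x$, the image of $Q(x,\cdot)$ under $f$ has no atom. Then, under $Q$,*

$$\mathbb P(\text{memory}>r)\ \ge\ \mathbb P(S>r)\qquad\text{for all } r.$$

*In particular, this inequality holds for a program that samples $\mathcal F$ exactly for all kernels with $C<\infty$, whenever $C<\infty$ and the laws $Q(x,\cdot)$ have no atoms.*

A logarithmic memory with a larger constant brings the cost close to linear. The next result also covers binary branching Markov processes whose siblings are dependent, with one unit of cost per individual.

**Theorem 3** *Let $k\ge2$ be an integer and $\theta=\log 9/\log k$. There is a program which samples $\mathcal F$ exactly whenever $T<\infty$ almost surely. Its memory is at most $8k(1+\log_k T)$, where $T$ is the size of its output. If $C<\infty$, then with probability at least $1-\delta$,*

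$$\text{memory}\le 8k\bigl(1+\log_k(2C/\delta)\bigr),\qquad \text{cost}\le 5\,(2C/\delta)^{1+\theta}.$$

*The same holds for every almost surely finite branching Markov process with at most two children per individual.*

For fixed $\delta$, the choice $k=\lceil\log C\rceil$ gives cost $C^{1+o(1)}$ with $O(\log^2C)$ states.

Finally, independence cannot simply be dropped.

**Proposition 4** *For every $N\ge2$ there is an interacting algorithm of mean cost $N+2N^3$, whose genealogy has Horton-Strahler number at most $2$, with the following property. A program with memory less than $N$ needs a budget of at least $2^{N-1}$ for its own genealogy to contain a possible outcome of this algorithm with probability at least $1/2$.*

Section 2 describes the model. Section 3 introduces two operations on branching processes. Section 4 gives the first algorithm and proves Theorems 1 and 2, and Section 5 proves Theorem 3. Section 6 deals with interacting particles, Section 7 gives an explicit example, and Section 8 lists open questions.

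## 2 Settings of the branching splitting model

### 2.1 The forest

Let $E$ be a standard Borel space, $x_0\in E$, and $Q$ a Markov kernel on $E$. Let $\nu$ be a kernel from $E$ to $\{0,1,2,\dots\}$ such that each $\nu(y,\cdot)$ has a finite mean. A state $y$ is *terminal* if $\nu(y,\cdot)=\delta_0$. We assume that a terminal state exists.

A *trial from $x$* draws $y\sim Q(x,\cdot)$, which is its label, and then $R\sim\nu(y,\cdot)$. Its children are $R$ independent trials from $y$. The forest $\mathcal F$ consists of $N$ independent trials from $x_0$ and all their descendants. We assume throughout that it is almost surely finite.

In applications, $Q$ runs the system until it crosses the next threshold or fails. Failure states and states in $A$ are terminal. The state may include the threshold index, a weight or an environment. The three models of [15] are therefore covered: deterministic $R$, a new $R$ at each success, and a random sequence $(R_i)$ attached to each initial particle.

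### 2.2 Cost and memory

A *program* has registers, each of which is empty or holds one state. It may

- load $x_0$ into a register,
- copy one register into another, or erase a register,
- *advance* a register, that is, replace its content $x$ by a fresh draw from $Q(x,\cdot)$.

There is no other way to fill a register. The program may read the registers, keep side information and use auxiliary randomness. Its decisions are measurable. It knows $E,x_0,N,\nu$, but not $Q$.

The *cost* of a run is its number of advances. Its *memory* is the largest number of simultaneously non-empty registers. Its *genealogy* is the forest of its advances, in which the parent of an advance is the advance that produced its starting state. Advances of a loaded copy of $x_0$ are roots.

Side information is not counted, so that the whole forest can be an output. If only an additive statistic such as $N_A$ is wanted, our programs keep just a few counters and partial sums per register.

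### 2.3 The Horton-Strahler number

In a finite forest $F$, put $s(v)=1$ if $v$ is a leaf. Otherwise, $s(v)$ is the maximum of $s$ over the children of $v$, increased by one if this maximum is attained at least twice. Let $S(F)$ be the largest value of $s$. An immediate induction gives

$$|F|\ge 2^{S(F)}-1. \tag{1}$$

The following is the classical register bound [8, 18], in our setting.

**Lemma 2.1** *If the genealogy of a run contains $F$ as a subforest, then the memory of the run is at least $S(F)$.*

**Proof** Measure time by advances. During advance $t$, say that the register being advanced *belongs to* $v$ if $t$ is $v$ or a descendant of $v$. Say that another register belongs to $v$ if it holds the result of $v$ or of a descendant of $v$. If no register belongs to $v$ at some time after $v$, then none ever will.

We show by induction that, for each $v\in F$, at least $s(v)$ registers belong to $v$ at some time. This is clear for a leaf, and when a child of $v$ has the same value of $s$. Otherwise $v$ has two children $v',v''$ to which $s(v)-1$ registers belong, at respective times $t'\le t''$.

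If $v''$ is performed no later than $t'$, some register belongs to $v''$ at time $t'$. If it is performed later, then at time $t'$ the result of $v$ is held in a register that is not being advanced. In both cases this register belongs to $v$ and not to $v'$. □

## 3 Two operations on branching processes

### 3.1 Introduction

**Heuristic.** Suppose that a subtree is too difficult for the available memory. We erase what has been done and remember only that it was difficult. Later we draw it again, repeatedly, until it is difficult again. If this event has probability $q$, the repetition takes $1/q$ attempts on average, but it is only required with probability $q$. The mean extra work is thus that of one attempt, however small $q$ is.

To iterate this idea we need some terms. A *type* is a state together with side information. A *rule* $\mathsf S$ is a procedure that takes a type $\xi$ and returns a *record*, which is side information, and a finite list of types. A call uses up its argument, and different calls use independent randomness. We write $\gamma(\xi)$ for the mean cost of a call.

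Let $\mathcal T$ be a random finite ordered tree, possibly empty, whose vertices $v$ carry a type $\xi_v$ and a record. We say that $\mathcal T$ *follows* $\mathsf S$ if, given that it is non-empty and given the type of its root, it is generated by one almost surely terminating call of $\mathsf S$ at each vertex. The list returned at a vertex gives the types of its children. The *work* of the pair is

$$w(\mathsf S,\mathcal T)=\mathbb E\sum_{v\in\mathcal T}\gamma(\xi_v)\in[0,\infty].$$

### 3.2 Look-ahead

Fix a partition of the positive integers into $m$ sets. The *class* of a non-empty list is the set containing its length. Let $q_c(\xi)$ be the probability that $\mathsf S(\xi)$ returns a list of class $c$. When $q_c(\xi)>0$, define $\mathsf S^\flat(\xi,c)$ as follows.

(a) Call $\mathsf S$ on copies of $\xi$ until a list of class $c$ is returned, erasing each rejected result. Keep the last result and erase $\xi$.

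(b) For each element $\eta$ of this list in turn, call $\mathsf S$ once on a copy of $\eta$. If the call returns an empty list, keep its record and remove $\eta$. Otherwise note the class $c'$, erase the result of the call, and replace $\eta$ by $(\eta,c')$.

The rule returns the modified list. Its record describes the result kept in (a), together with the positions and records of the elements removed in (b).

Correspondingly, let $\mathcal T^\flat$ be obtained from $\mathcal T$ by deleting the leaves, appending to the type of each remaining vertex the class of its original list, and forming the records in the same way. If $\mathcal T^\flat$ is non-empty, it determines $\mathcal T$.

**Lemma 3.1** *If $\mathcal T$ follows $\mathsf S$, then $\mathcal T^\flat$ follows $\mathsf S^\flat$, and*

$$w(\mathsf S^\flat,\mathcal T^\flat)\le (m+1)\,w(\mathsf S,\mathcal T).$$

**Proof** Condition on the root of $\mathcal T$ having type $\xi$ and class $c$. Almost surely $q_c(\xi)>0$, so step (a) terminates, and it produces the conditional law of the record and list of the root. Given these, the subtrees of the children are independent and follow $\mathsf S$.

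For each child, reveal its record if it is a leaf, and only its class otherwise. This information has the law produced by step (b), whose calls terminate almost surely. Given this information, the subtrees of the non-leaf children are still independent, and each is conditioned only on the type and class of its root. Induction over generations proves the first assertion.

Let $\mu(d\xi)$ be the mean number of vertices of $\mathcal T$ with type in $d\xi$. The vertices of $\mathcal T^\flat$ with class $c$ have mean measure $q_c(\xi)\mu(d\xi)$. By Wald's identity, step (a) has mean cost $\gamma(\xi)/q_c(\xi)$. The steps (a) therefore contribute

$$\sum_c\int_{\{q_c>0\}}\frac{\gamma(\xi)}{q_c(\xi)}\,q_c(\xi)\,\mu(d\xi)\le m\,w(\mathsf S,\mathcal T).$$

The steps (b) make one unconditioned call for each non-root vertex of $\mathcal T$. They contribute $\mathbb E\sum_{v\ne\text{root}}\gamma(\xi_v)\le w(\mathsf S,\mathcal T)$. □

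### 3.3 Grouping

A *grouping* of $\mathsf S$ is a rule of the following form. It calls $\mathsf S$ on its argument. Then, as a function of the current list, it either stops or selects an element and replaces it by the list that $\mathsf S$ returns on that element, and so on. It returns the final list, with a description of all the results obtained as its record.

Apply this procedure to a tree that follows $\mathsf S$, first at the root, then at each element of the final list, and so on. This cuts the tree into connected pieces. Contracting each piece to one vertex, which takes the type of the top of the piece, gives the *grouped tree*. It determines the original tree.

**Lemma 3.2** *The grouped tree follows the grouping, and the work is unchanged.*

**Proof** The procedure stops because the tree is finite. When it stops, no call has been made on the elements of the final list. Given the piece, their subtrees are thus independent and follow $\mathsf S$, which proves the first assertion by induction. Generating all the pieces calls $\mathsf S$ exactly once at each vertex of the original tree, so the mean total cost is the same. □

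### 3.4 Iteration

Let $\mathcal T_1$ be a non-empty tree that follows $\mathsf S_1$, with a deterministic root type $\rho_1$. For $j\ge1$, let $\mathsf S_{j+1}$ be a grouping of $\mathsf S_j^\flat$, and let $\mathcal T_{j+1}$ be the corresponding grouped tree of $\mathcal T_j^\flat$.

The sizes decrease strictly, so there is a last index $J$ for which $\mathcal T_J$ is non-empty. The tree $\mathcal T_J$ is a single vertex, whose type and record determine $\mathcal T_1$.

The *staged program* runs as follows for $j=1,2,\dots$

> **Stage $j$.** Call $\mathsf S_j(\rho_j)$. If the list is empty, stop and output the tree determined by the record. Otherwise note its class $c$, erase the result, and put $\rho_{j+1}=(\rho_j,c)$.

The state in $\rho_j$ is always $x_0$, so no register is kept between stages.

**Lemma 3.3** *The number of stages and the output have the joint law of $(J,\mathcal T_1)$. The mean cost of stage $j$, counted as zero if this stage is not reached, is at most $(m+1)^{j-1}w(\mathsf S_1,\mathcal T_1)$.*

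**Proof** By Lemmas 3.1 and 3.2, $\mathcal T_j$ follows $\mathsf S_j$ and its work is at most $(m+1)^{j-1}w(\mathsf S_1,\mathcal T_1)$.

Given that the root of $\mathcal T_j$ exists and has type $\rho$, its record and list are distributed as those of $\mathsf S_j(\rho)$. If this list is empty, then $J=j$. If it has class $c$, then the root of $\mathcal T_{j+1}$ has type $(\rho,c)$. These are the transitions of the staged program, which proves the first assertion. The mean cost of stage $j$ is then the contribution of the root to $w(\mathsf S_j,\mathcal T_j)$. □

## 4 First algorithm: one more state at each stage

### 4.1 The algorithm

We treat the $N$ trees of $\mathcal F$ one after another. Each follows the rule that performs a trial from $x$ and returns the record $y$ and the list $(y,\dots,y)$ of length $R$.

Take a single class, so that $m=1$ and types can be identified with states. Use the grouping that continues exactly when the list has one element. Let $\mathsf S_1$ be this grouping of the basic rule, and $\mathsf S_{j+1}$ this grouping of $\mathsf S_j^\flat$.

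Every list then consists of $d$ copies of one state $y$. We write it $(y,d)$ and store it in *one* register. Explicitly:

> **$\mathsf S_1(x)$.** Advance $x$ and draw the splitting number. Repeat from the new state as long as this number is $1$. Return the last state and its splitting number.
>
> **$\mathsf S_{j+1}(x)$.**
> 1. Call $\mathsf S_j$ on copies of $x$ until it returns $(y,d)$ with $d\ge2$. Keep this record and erase $x$.
> 2. Call $\mathsf S_j$ on $d$ copies of $y$, one at a time. Keep the records of the calls that return an empty list. Erase the results of the other calls, and let $d'$ be their number.
> 3. If $d'=1$, go back to step 1 with $x=y$. Otherwise return $(y,d')$ and the records kept.

We run the staged program with these rules. To obtain only $N_A$, one replaces each record by the number of its trials that end in $A$.

### 4.2 Memory and cost

**Proof of Theorem 1** Assertion (i) is Lemma 3.3.

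A call of $\mathsf S_1$ uses one register. A call of $\mathsf S_{j+1}$ holds one state, $x$ or $y$, while it runs $\mathsf S_j$ on a copy. By induction, stage $j$ uses exactly $j$ registers, and it fills them before its first advance.

No vertex of $\mathcal T_j$ has exactly one child. Hence $s(v)=1$ in this tree if and only if $v$ is a leaf. Deleting the leaves lowers $s$ by one at each remaining vertex. Indeed, a vertex whose children are all leaves goes from $2$ to $1$, and at any other vertex the children that attain the maximum are kept, so induction applies. Contracting unbranched chains does not change the value at the root. Thus $J$ is the Horton-Strahler number of the output tree. Taking the maximum over the $N$ trees gives (ii).

The total work of the $N$ trees under $\mathsf S_1$ is $C$. By Lemma 3.3, their stages $1,\dots,r$ have total mean cost at most $\sum_{j\le r}2^{j-1}C$. This proves (iii).

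Finally, put $t=2C/\delta$ and $r=\lfloor\log_2(1+t)\rfloor$. By (1) and Markov's inequality,

$$\mathbb P(S>r)\le\mathbb P(T>t)\le\delta/2.$$

The stages up to $r$ have mean cost at most $tC$, so their cost exceeds $t^2$ with probability at most $\delta/2$. □

**Remark 5** If only $r$ registers are available, the same program gives an exact sample except on the event $\{S>r\}$, on which it reports an overflow. Its mean cost is at most $(2^r-1)C$.

### 4.3 Optimality of the memory

Lemma 2.1 only concerns programs that really simulate the forest on which they report. We show that exactness for all kernels forces them to do so.

**Proof of Theorem 2** Fix $r$ and integers $n\ge1$, $L>n^2$. Let $z$ be a terminal state.

*A random kernel.* Consider the words $u$ of length at most $n$ on $\{1,\dots,L\}$. Put $Y_\emptyset=x_0$ and, generation after generation, draw the variables $Y_{ui}\sim Q(Y_u,\cdot)$ independently. The laws $Q(x,\cdot)$ have no atoms, so the $Y_u$ are almost surely distinct. Define

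$$Q'(Y_u,\cdot)=\frac1L\sum_{i=1}^L\delta_{Y_{ui}}\quad(|u|<n),\qquad Q'(x,\cdot)=\delta_z\quad\text{for all other }x.$$

For each realization of $Y=(Y_u)$, the forest associated with $Q'$ has a finite mean size. The program is therefore exact for $Q'$.

Run the program on $Q'$, an advance from $Y_u$ at time $t$ returning $Y_{uI_t}$, where the $I_t$ are independent and uniform on $\{1,\dots,L\}$. We say that the word $uI_t$ is *revealed*. The event $G$ that $I_1,\dots,I_n$ are distinct has probability at least $1-n^2/L$. Given $G$, each of the first $n$ advances reveals a new word. The run up to that point then has the same law as under $Q$, and its genealogy is the forest of revealed words.

*Two events.* Let $\zeta$ be the output. Let $H_1$ be the event that $G$ holds and that the program stops with cost at most $n$ and memory at most $r$. Then

$$\mathbb P(H_1)\ge(1-n^2/L)\,\mathbb P_Q(\text{cost}\le n,\ \text{memory}\le r). \tag{2}$$

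By exactness, we can enlarge the probability space with a forest $\mathcal F'$ which, given $Y$, has the law associated with $Q'$, and whose statistic $Z_f$ equals $\zeta$. Let $H_2$ be the event that the vertices of $\mathcal F'$ are labelled by the $Y_u$ of distinct non-empty words and that $S(\mathcal F')>r$. The comparison above, applied to the usual implementation of splitting, gives

$$\mathbb P(H_2)\ge(1-n^2/L)\,\mathbb P_Q(T\le n,\ S>r). \tag{3}$$

*These events are almost surely disjoint.* Condition on a run in $H_1$, and let $U$ be a set of non-empty words, not all revealed. Choose an unrevealed $u\in U$ of maximal length. No strict descendant of $u$ is revealed or belongs to $U$. Given the run and all the variables outside the subtree of $u$, the law of $f(Y_u)$ has no atom. Hence

$$\sum_{u'\in U}f(Y_{u'})\ne\zeta\quad\text{almost surely.}$$

There are finitely many sets $U$. So, almost surely on $H_1\cap H_2$, all the words of $\mathcal F'$ are revealed, and $\mathcal F'$ is a subforest of the genealogy of the run. Lemma 2.1 then gives $S(\mathcal F')\le r$, which contradicts $H_2$.

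Thus $\mathbb P(H_1)+\mathbb P(H_2)\le1$. Letting $L\to\infty$ and then $n\to\infty$ in (2) and (3), we obtain

$$\mathbb P_Q(\text{memory}\le r)+\mathbb P_Q(S>r)\le1 .$$

For the last assertion of the theorem, take for $f$ a Borel injection of $E$ into $\mathbb R$. □

## 5 Second algorithm: several more states at each stage

### 5.1 The algorithm

In the first algorithm, a stage may double the work while it only halves the tree. We now make the tree shrink faster.

Let $\mathsf S_1$ be any rule that has cost one, uses at most two registers and returns at most two types. This describes a binary branching Markov process, with no condition on the joint law of siblings.

Splitting is of this form. Let the type $(x,d)$ stand for $d$ remaining trials from $x$. A call performs one of these trials, obtains $y$ and $R$, and records them. Its list contains $(x,d-1)$ if $d>1$, and $(y,R)$ if $R>0$. The tree started from $(x_0,N)$ encodes $\mathcal F$ and has $T$ vertices.

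We use $m=2$ classes. A non-empty list is *small* if its length is at most $2k$, and *large* otherwise. A type $(\xi,c)$ of $\mathsf S_j^\flat$ is called small or large according to $c$. The grouping is the following.

> **$\mathsf S_{j+1}$.** Call $\mathsf S_j^\flat$ on the argument. While the list has at most $2k$ elements and contains a small one, replace the first small element by the list that $\mathsf S_j^\flat$ returns on it.

### 5.2 Memory and cost

**Lemma 5.1** *The rule $\mathsf S_j$ returns at most $4k$ types and uses at most $2+4k(j-1)$ registers.*

**Proof** This holds for $j=1$. Assume it for $j$. The first call of $\mathsf S_j^\flat$ made by $\mathsf S_{j+1}$ holds at most $4k$ types, in addition to the registers of the current call of $\mathsf S_j$. Each later call has a small argument, so it holds at most $2k$ types, while at most $2k-1$ other types wait in the list. Both bounds follow for $j+1$. □

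**Lemma 5.2** *For every $j$, $|\mathcal T_{j+2}|\le|\mathcal T_j|/k$.*

**Proof** In a tree with $n$ vertices, at most $n/(2k)$ vertices have more than $2k$ children.

Consider a non-leaf vertex of $\mathcal T_{j+1}$. By the stopping condition, either it has more than $2k$ children, or each of its children is a piece whose top has more than $2k$ children in $\mathcal T_j$. Distinct pieces have distinct tops. The number of non-leaf vertices of $\mathcal T_{j+1}$ is therefore at most

$$\frac{|\mathcal T_{j+1}|}{2k}+\frac{|\mathcal T_j|}{2k}\le\frac{|\mathcal T_j|}{k}.$$

This number is an upper bound for $|\mathcal T_{j+2}|$. □

**Proof of Theorem 3** The staged program is exact by Lemma 3.3. Since $|\mathcal T_J|=1$, Lemma 5.2 gives $k^{\lfloor (J-1)/2\rfloor}\le T$, so that

$$J\le2\lfloor\log_kT\rfloor+2 .$$

By Lemma 5.1, the memory is at most $2+4k(2\log_kT+1)\le8k(1+\log_kT)$.

Put $t=2C/\delta$ and $j_*=2\lfloor\log_kt\rfloor+2$. With probability at least $1-\delta/2$ we have $T\le t$, and hence $J\le j_*$. By Lemma 3.3, the stages up to $j_*$ have mean cost at most

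$$\sum_{j\le j_*}3^{j-1}C\le\tfrac92\,t^{\theta}C .$$

Their cost exceeds $\frac92t^{1+\theta}$ with probability at most $\delta/2$. □

**Remark 6** The single class and the grouping of Section 4 can also be applied to a binary process with dependent siblings. A list then takes two registers, and the proof of Theorem 1 gives a memory of at most $2S$. For the task systems of [4], discarding and repeating tasks thus brings the memory within a factor two of the clairvoyant optimum.

## 6 Interacting particles

**Proof of Proposition 4** Let $Q(x,\cdot)$ be uniform on $[0,1]$ for every $x$, and put $L=N^2$. The algorithm performs $N$ trials from $x_0$. It computes the word $b\in\{0,1\}^L$ obtained by adding, coordinatewise modulo $2$, the first $L$ binary digits of their results. It then extends each of the $N$ lines by $L$ steps, repeating step $i$ until the first digit of the new state is $b_i$. The mean cost is $N+2NL$. Each tree is a path with leaves attached, so $S\le2$.

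Consider a program with at most $N-1$ registers and at most $n$ advances. Suppose that its genealogy contains a possible outcome of the algorithm, and let $t$ be the time of the last of the $N$ roots of this outcome. At time $t$, at most $N-2$ registers are occupied besides the one being advanced. One of the other $N-1$ trees therefore has no register, and it never grows again.

It follows that $b$ is spelled by the ancestral line of an advance made before $t$. The first $L$ digits of the result of advance $t$ are determined by that advance and by $N-1$ earlier roots. They must then lie in a set of at most $n^N$ words which is known before time $t$. Summing over $t$, the probability is at most $n^{N+1}2^{-N^2}$. If this is at least $1/2$, then $n\ge2^{N-1}$. □

**Remark 7** Weak interactions can still be handled by embedding them in a branching forest. Consider the fixed effort algorithm, which starts $N$ trials at threshold $i$ from independent uniform choices among its $N_i$ successes. Equivalently, each success receives a Poisson process of rate one, and the first $N$ points of their union are used.

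Suppose that the conditional probabilities $P_i=\mathbb P(B_i\mid B_{i-1})>0$ are known, with $P_1=\mathbb P(B_1)$, and put $\lambda_i=(1+1/M)/P_i$. If, for every $i$, the $N$-th point comes before $\lambda_i$, the run is contained in the branching forest with Poisson$(\lambda_i)$ splitting numbers. This forest has mean size at most $eN(M+1)$. For a fixed model, the condition holds with probability tending to one as $N\to\infty$, because $N_i/N\to P_i$ [7]. One can then sample the forest by Theorem 1 or 3, keep its shape as side information, and read the interacting run from it.

## 7 Numerical illustration

The following values are computed exactly. Take $N=1$ and infinitely many thresholds. Let each trial succeed with probability $1/2$, whatever its starting state, and let $R=2$. The tree is critical and almost surely finite.

Suppose first that each trial is performed once, in any order. The number of pending trials is then a simple symmetric random walk started at $1$. A stored state serves at most two pending trials, so the memory exceeds $r$ with probability at least $1/(2r+1)$.

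For the first algorithm, induction shows that each $\mathsf S_j$ returns $0$ or $2$ types with equal probabilities; this is the invariance under pruning found in [5]. Hence $\mathbb P(S>r)=2^{-r}$. A passage through steps 1 and 2 makes four calls of $\mathsf S_j$ on average, and there are two passages on average. By Wald's identity, a call of $\mathsf S_j$ has mean cost $8^{j-1}$. Stage $j$ is reached with probability $2^{1-j}$, so the first $r$ stages have mean cost $(4^r-1)/3$.

| Overflow probability | States if nothing is discarded | States, first algorithm | Mean cost, first algorithm |
|---|---|---|---|
| $2^{-5}$ | at least 16 | 5 | 341 |
| $2^{-10}$ | at least 512 | 10 | 349 525 |
| $2^{-15}$ | at least 16 384 | 15 | 357 913 941 |

TAB. 1. *Memory and cost in the critical binary model*

The memory is reduced exponentially, at a polynomial but substantial price in cost.

## 8 Conclusion

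The independence of the particles, used in [14, 15] to analyse the splitting estimator, also determines the memory needed to sample the genealogy. A program that knows nothing of the dynamics can use exactly as few states as one that knows the tree in advance. With a memory that is still logarithmic, its cost can be made nearly linear in the original budget.

Several questions remain open. We do not know the smallest possible cost at minimal memory, nor whether a polylogarithmic memory always allows exact sampling at cost $O(C)$. Theorem 2 concerns the labelled forest and statistics with continuous summands. It does not give the minimal memory for sampling the integer $N_A$ alone. Finally, Proposition 4 uses an artificial interaction and Remark 7 requires a large population, so the usual interacting algorithms with a moderate number of particles are not settled.

## References

[1] D. Aldous and U. Vazirani, "Go with the winners" algorithms, Proc. 35th IEEE Symposium on Foundations of Computer Science (1994) 492-501.

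[2] A. Azarmehr, S. Behnezhad, A. Ghafari and M. Sudan, Markov chains with rewinding, arXiv:2602.16028 (2026).

[3] A. Brandenberger, L. Devroye and T. Reddad, The Horton-Strahler number of conditioned Galton-Watson trees, Electron. J. Probab., 26 (2021) 1-29.

[4] T. Brázdil, J. Esparza, S. Kiefer and M. Luttenberger, Space-efficient scheduling of stochastically generated tasks, Inform. and Comput., 210 (2012) 87-110.

[5] G.A. Burd, E.C. Waymire and R.D. Winn, A self-similar invariance of critical binary Galton-Watson trees, Bernoulli, 6 (2000) 1-21.

[6] S.A. Cook, Deterministic CFL's are accepted simultaneously in polynomial time and log squared space, Proc. 11th ACM Symposium on Theory of Computing (1979) 338-345.

[7] P. Del Moral, Feynman-Kac Formulae, Springer, New York, 2004.

[8] A.P. Ershov, On programming of arithmetic operations, Comm. ACM, 1(8) (1958) 3-6.

[9] M.J.J. Garvels, The splitting method in rare event simulation, PhD thesis, University of Twente, 2000.

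[10] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D.J. Foster and A. Krishnamurthy, Reject, resample, repeat: understanding parallel reasoning in language model inference, arXiv:2603.07887 (2026).

[11] A. Griewank, Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation, Optim. Methods Softw., 1 (1992) 35-54.

[12] S.-H. Jun and A. Bouchard-Côté, Memory (and time) efficient sequential Monte Carlo, Proc. 31st International Conference on Machine Learning (2014).

[13] Y. Kovchegov and I. Zaliapin, Random self-similar trees: a mathematical theory of Horton laws, Probab. Surv., 17 (2020) 1-213.

[14] A. Lagnoux, Rare event simulation, Probab. Engrg. Inform. Sci., 20 (2006) 45-66.

[15] A. Lagnoux-Renaudie, Effective branching splitting method under cost constraint, Stochastic Process. Appl., 118 (2008) 1820-1851.

[16] J. Neveu, Erasing a branching tree, Adv. in Appl. Probab., suppl. (1986) 101-108.

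[17] B. Paige, F. Wood, A. Doucet and Y.W. Teh, Asynchronous anytime sequential Monte Carlo, Advances in Neural Information Processing Systems 27 (2014).

[18] R. Sethi and J.D. Ullman, The generation of optimal code for arithmetic expressions, J. ACM, 17 (1970) 715-728.
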